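\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\de}{\mathrm{d}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Joint statistics of quantum transport\\ in chaotic cavities with a tunnel barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider conductance $G$ and shot noise $P$ in a chaotic cavity with two $N$-channel leads, one of which contains a tunnel barrier of the same transparency $\Gamma$ in every channel. For $\beta=1,2,4$ and every $0<\Gamma<1$ we prove a joint large deviation principle, governed by a Coulomb gas with two species of charges. The gas has at most six phases. In the four where the spectrum is an interval, we give the rate function in closed parametric form. We also find its singularity at every simple critical point: it is cubic when an edge leaves a wall or a gap opens, and of type $\delta^2/\log(1/\delta)$ when a new interval is born. For conductances below the average, the third order transition known for ideal leads is absent if $\Gamma<\Gamma_1=10-\frac{15}{4}\sqrt6$, has order $8/3$ at $\Gamma_1$, and is joined by a second transition if $\Gamma_1<\Gamma<8/9$.
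\end{abstract}

\section{Introduction}

Electrons crossing a small cavity with chaotic classical dynamics produce currents whose statistics depend on few details of the sample. Random matrix theory describes them through a random unitary scattering matrix $S$, of symmetry class $\beta=1,2$ or $4$ \cite{Been}. We take two leads with $N$ channels each and write $r$ for the reflection block of the first lead. The transmission eigenvalues $\lambda_1,\dots,\lambda_N\in[0,1]$ are those of $1-rr^\dagger$. Conductance and shot noise per channel are
\begin{equation}
G=\frac1N\sum_i\lambda_i,\qquad P=\frac1N\sum_i\lambda_i(1-\lambda_i),
\end{equation}
and $(G,P)$ lies in the closure of $\mathcal D=\{(g,p):0<p<g(1-g)\}$.

For ideal leads $S$ belongs to a circular ensemble, and the joint density of the $\lambda_i$ is proportional to
\begin{equation}\label{ideal}
|\Delta(\lambda)|^\beta\prod_i\lambda_i^{\beta/2-1},\qquad \Delta(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j).
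\end{equation}
Reading this as a Coulomb gas, Vivo, Majumdar and Bohigas computed the large deviations of $G$ and of $P$ separately \cite{VMB}. Cunden, Facchi and Vivo treated the pair $(G,P)$ and found five phases, separated by transitions that they described as third order \cite{CFV}.

Real contacts are seldom ideal. Suppose that a barrier in the first lead transmits each channel with probability $\Gamma$. The circular ensemble is then reweighted by the Poisson kernel \cite{Brouwer},
\begin{equation}\label{poisson}
\big|\det\big(1-\sqrt{1-\Gamma}\,r\big)\big|^{-2\alpha},\qquad \alpha=\beta N+1-\beta/2 .
\end{equation}
(For $\beta=4$, $|\det|$ is the square root of the modulus of the complex determinant, and Kramers pairs are counted once.) The mean and variance of $G$ and the mean eigenvalue density were found diagrammatically in \cite{BB}. The joint density of the eigenvalues was expressed through hypergeometric functions in \cite{VK,JVK}, and moments at finite $N$ were studied in \cite{RMNV,BN}. To our knowledge the large deviations have not been determined for any $\Gamma<1$, even for $G$ alone. The obstacle is that the eigenvalues no longer form a gas with pair interactions.

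In this paper we extend the picture of \cite{CFV} to every $\Gamma$, with proofs. The main object is the Laplace transform
\begin{equation}
\hat{\mathcal P}(s,w)=\avg{\exp\big(-\tfrac\beta2N^2(sG+wP)\big)},
\end{equation}
where the average includes the weight \eqref{poisson}. We restore pair interactions by adding a second species of charges, which lives on $\lambda\ge1$. This species also changes the phase diagram: it can remove a transition, or cause one of its own.

Several ingredients are borrowed. The auxiliary charges come from Kaneko's duality formula \cite{Kaneko}; for $\beta=2$ the group integral we need was written as such an integral in \cite{FK}. The resulting gas is of Angelesco type. Its equilibrium without external field is due to Kaliaguine \cite{Kal}, its behaviour where the two species touch was analysed in \cite{DK}, and large deviation principles for vector gases appear in \cite{BLW}. Our notion of a regular point is modelled on \cite{KM}, and we move edges by the standard method of Whitham theory \cite{Krich}. For one species, cubic singularities and the logarithm at the birth of a cut are known \cite{Eynard,MOR,CFLV}. We state the results first.

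\section{Summary of results}

Fix $0<\Gamma<1$ and $\beta\in\{1,2,4\}$, and put
\begin{equation}
c=\frac{\Gamma}{1-\Gamma},\qquad z(x)=\frac{(1+c)x}{x+c},\qquad V(x)=(s+w)x-wx^2 .
\end{equation}
The map $z$ sends $[0,1]$ to itself and $[1,\infty]$ to $[1,1+c]$. Let $U^\mu(x)=-\int\log|z(x)-z(y)|\,\de\mu(y)$ and $I(\mu,\mu')=\int U^\mu\de\mu'$. For probability measures $\rho$ on $[0,1]$ and $\nu$ on $[1,\infty]$ define
\begin{equation}\label{energy}
E[\rho,\nu]=\mathcal Q(\rho,\nu)+\int V\de\rho,\qquad \mathcal Q(\rho,\nu)=I(\rho,\rho)+I(\rho,\nu)+I(\nu,\nu).
\end{equation}
Write $E^\star(s,w)$ for the minimum of $E$.

\begin{theorem}\label{t1}
The energy \eqref{energy} has a unique minimiser $(\rho,\nu)$, and
\[
J(s,w):=-\lim_{N\to\infty}\frac{2}{\beta N^2}\log\hat{\mathcal P}(s,w)=E^\star(s,w)-E^\star(0,0).
\]
The function $J$ is $C^1$ and strictly concave. Its gradient $(g,p)=\big(\int x\,\de\rho,\int x(1-x)\,\de\rho\big)$ is a homeomorphism of $\mathbb R^2$ onto $\mathcal D$. The pair $(G,P)$ satisfies a large deviation principle with speed $\beta N^2/2$ and rate function $\Psi(g,p)=\sup_{s,w}[J(s,w)-sg-wp]$.
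\end{theorem}

Let $\Sigma_1$ and $\Sigma_2$ be the supports of the minimising $\rho$ and $\nu$. Their finite endpoints are the \emph{edges}, and the points $0$ and $1$ are the \emph{walls}.

\begin{theorem}\label{t2}
For all $(s,w)$ one has $\Sigma_2=[e,\infty]$ with $e\geq1$, and $\Sigma_1$ is one of
\[
[0,b]\ \text{(attached)},\qquad [a,b],\ a>0\ \text{(detached)},\qquad [0,a']\cup[b',b]\ \text{(split)}.
\]
Call the gas pinned if $b=1$ or $e=1$, and free otherwise. There are thus at most six phases. The split free phase, which does not exist for ideal leads, occurs for some $\Gamma$.

If $\Sigma_1=[a,b]$ with $a\ge0$, there are $D,k,t>0$ with $m=k+t>1$ and the following properties. Put $A=m^2-kt$, $B=ktm/2$, $C=D(1+A+B)-c$ and
\begin{equation}\label{xv}
x(v)=C+D\Big(v+\frac Av-\frac B{v^2}\Big),\qquad
F(v)=\frac3{v+1}-\frac2v-D(s+w-2wC)+2wD^2v .
\end{equation}
Then $a=x(-m)$, $b=x(\max\{k,t\})$, $e=x(\min\{k,t\})$, and
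\begin{equation}\label{alg}
F(t)=0,\qquad
\begin{cases}x(-m)=0&\text{(attached)}\\ F(-m)=0&\text{(detached)},\end{cases}\qquad
\begin{cases}x(k)=1&\text{(pinned)}\\ F(k)=0&\text{(free)}.\end{cases}
\end{equation}
For polynomials $f,\tilde f$ write $f(x(v))=\sum_nf_nv^n$ and $\mathcal C(f,\tilde f)=\sum_{n\ge1}nf_n\tilde f_{-n}$. Then
\begin{align}
\int f\,\de\rho&=f_0+3\sum_{n\ge1}(-1)^nf_n-\mathcal C(f,V),\label{mom}\\
\Psi(g,p)&=\frac12\,\mathcal C(V,V)+\log\frac{4D^3}{c^2(1+c)^2B}+\frac92\log\frac{(k+1)(t+1)(m-1)}{3}.\label{psi}
\end{align}
\end{theorem}

In the split phases the solution is described by a differential on an elliptic curve, constructed in Section~\ref{sec:phase}.

The minimiser is characterised by its effective potentials
\[
\phi_1=2U^\rho+U^\nu+V-l_1,\qquad \phi_2=2U^\nu+U^\rho-l_2 .
\]
For suitable constants $l_j$ they satisfy
\begin{equation}\label{EL}
\phi_j=0\ \text{ on }\Sigma_j,\qquad \phi_1\ge0\ \text{ on }[0,1],\qquad \phi_2\ge0\ \text{ on }[1,\infty].
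\end{equation}
We call $\theta=(s,w)$ \emph{regular} if the following hold, and \emph{critical} otherwise.
\begin{itemize}
\item[(R1)] The densities behave like $\mathrm{dist}^{1/2}$ at edges off the walls and like $\mathrm{dist}^{-1/2}$ at edges on a wall. If $b=e=1$, the exponent at $1$ is instead $-1/3$.
\item[(R2)] The density of $\rho$ is positive inside $\Sigma_1$.
\item[(R3)] $\phi_1>0$ on $[0,1]\setminus\Sigma_1$.
\end{itemize}
A critical point is \emph{simple} if there is exactly one violation, and it has one of three types:
\begin{itemize}
\item[(i)] exponent $1/2$ at an edge on a wall, not shared by the two supports;
\item[(ii)] a zero of the density inside $\Sigma_1$;
\item[(iii)] a zero of $\phi_1$ off $\Sigma_1$, either in $(0,1)$ or at a wall where $\phi_1'\neq0$.
\end{itemize}
Below, $\asymp$ means that the ratio lies between two positive constants.

\begin{theorem}\label{t3}
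The critical set is closed and has measure zero in the $(s,w)$ plane. Off this set $J$ is real analytic, also where $b=e=1$. Near a simple critical point there are real analytic functions $\tilde J$ and $\delta$, with $\delta=0$ and $\nabla\delta\neq0$ at that point, such that $J=\tilde J$ for $\delta\le0$, while for $\delta>0$
\begin{equation}\label{orders}
J-\tilde J\asymp\delta^3\quad\text{in types (i), (ii)},\qquad
\tilde J-J\asymp\frac{\delta^2}{\log(1/\delta)}\quad\text{in type (iii)}.
\end{equation}
The same analyticity and the same estimates hold for $\Psi$ at the corresponding points of $\mathcal D$.
\end{theorem}

Theorems \ref{t1} and \ref{t3} also hold for $\Gamma=1$, with $z(x)=x$ and $\nu$ deleted. The lines called $\gamma_{14}$ and $\gamma_{45}$ in \cite{CFV} are then of type (iii), so the singularity there is stronger than a finite jump of third derivatives.

On the half-line $w=0$, $s\ge0$, which governs conductances below the average $\Gamma/(1+\Gamma)$, we find all the critical points. Let $\Gamma_1=10-\frac{15}4\sqrt6=0.8144\ldots$, and for $k>2$ put
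\begin{equation}\label{star}
c_*(k)=\frac{k(k^2-k+4)^2(2k^2+k+2)}{4(k^2-k+1)^3},\qquad
s_*(k)=\frac{4(k^2-k+1)^3}{k^2(k+1)(k-2)(k^2+2)} .
\end{equation}

\begin{theorem}\label{t4}
The critical points with $w=0$, $s\ge0$ are the values $s=s_*(k)$ with $k>2$ and $c_*(k)=c$.
\begin{itemize}
\item[(a)] If $\Gamma<\Gamma_1$ there are none, and $J(s,0)$ is real analytic on $[0,\infty)$.
\item[(b)] If $\Gamma=\Gamma_1$ there is one, $s_1$, and $\partial_s^2J(s,0)+\frac{16}{243}\asymp|s-s_1|^{2/3}$ near it.
\item[(c)] If $\Gamma_1<\Gamma<8/9$ there are two, and if $8/9\le\Gamma<1$ there is one. They are simple of type (i) with $\partial_s\delta\ne0$, so $J(s,0)$ has a third order transition at each.
\end{itemize}
\end{theorem}

As $\Gamma\to1$ we have $k\to\infty$ and $s_*\to4$, the critical value of \cite{VMB,CFV}. For $1/2<\Gamma<\Gamma_1$ the spectrum still leaves the wall $\lambda=1$ as $s$ grows, but $J$ has no singularity when it does.

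\section{The Coulomb gas}

\paragraph{Two species.}
Assume first that $K=\beta N/2$ is an integer, and put $\alpha_0=\alpha-K=1+\beta(N-1)/2$. In the circular ensembles $r=u\,\mathrm{diag}(\sqrt{1-\lambda_i})\,u'$, where $U=u'u$ is independent of $\lambda$ and belongs to the circular ensemble of size $N$ \cite{Been}. Let $X=\mathrm{diag}(X_i)$ with $X_i=(1-\Gamma)(1-\lambda_i)$. The barrier multiplies \eqref{ideal} by
\begin{align}
\big\langle|\det(1-X^{1/2}U)|^{-2\alpha}\big\rangle_U&={}_2F_1(\alpha,\alpha;\alpha_0;X)
=\det(1-X)^{-\alpha}\,{}_2F_1\Big(-K,\alpha;\alpha_0;\frac{-X}{1-X}\Big)\nonumber\\
&\hspace{-3cm}\propto\det(1-X)^{-\alpha}\int_{[0,1]^K}\prod_{i,j}\Big(y_j+\frac{X_i}{1-X_i}\Big)\,|\Delta(y)|^{4/\beta}\prod_j[y_j(1-y_j)]^{2/\beta-1}\de y .\label{dual}
\end{align}
Here ${}_2F_1$ is the hypergeometric function of matrix argument with Jack parameter $2/\beta$. The three steps are known identities, valid for $\alpha=\alpha_0+K$ with any positive integer $K$. They are the Faraut--Kor\'anyi expansion \cite{FaKo} (compare \cite{JVK}), the Euler--Pfaff transformation \cite{Yan}, and Kaneko's integral \cite{Kaneko}.

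Set $z_i=z(\lambda_i)$ and $z_j'=1+cy_j$. Then
\[
\lambda_i=z_i(1-X_i),\qquad \frac{X_i}{1-X_i}=\frac{1-z_i}{c},\qquad \lambda_i-\lambda_j=\frac{(z_i-z_j)(1-X_i)(1-X_j)}{\Gamma}.
\]
In \eqref{ideal} the change of variables produces $1-X_i$ to the power $\beta(N-1)+(\beta/2-1)+2=\alpha$. This cancels the prefactor in \eqref{dual}. So the $z_i$ are distributed as the first species of a gas on $[0,1]^N\times[1,1+c]^K$ with weight
\begin{equation}\label{gas}
|\Delta(z)|^\beta\,|\Delta(z')|^{4/\beta}\prod_{i,j}(z_j'-z_i)\ \prod_iz_i^{\beta/2-1}\prod_j\big[(z'_j-1)(1+c-z_j')\big]^{2/\beta-1}.
\end{equation}
If $\beta=1$ and $N$ is odd, take $K=(N+1)/2$. This changes \eqref{poisson} and \eqref{gas} by factors $\exp O(N)$, uniformly in the variables, which do not affect what follows.

\paragraph{Proof of Theorem \ref{t1}.}
We work in the variable $z$. The energy is lower semicontinuous on a weakly compact set, so it has a minimiser. The form $I$ is positive definite on neutral measures of finite energy \cite{ST}. For such measures
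\begin{equation}\label{pos}
\mathcal Q(\sigma_1,\sigma_2)\ge\tfrac12I(\sigma_1,\sigma_1)+\tfrac12I(\sigma_2,\sigma_2),
\end{equation}
so the minimiser is unique.

Let $Z_N$ be the integral of \eqref{gas} against $\exp(-\frac\beta2N\sum_iV(\lambda_i))$. We estimate it as in \cite{BAG}. The one-body weights are integrable, and $\frac\beta2N^2$, $\frac2\beta K^2$ and $NK$ agree up to $O(N)$. Replacing $-\log|\cdot|$ by its minimum with a constant $M$ gives $\log Z_N\le-\frac\beta2N^2\min E_M+O_M(N)$, where $E_M$ is the truncated energy. By compactness $\min E_M$ increases to $E^\star$.

Conversely, take a pair with bounded densities, compactly supported in the two open intervals. Jensen's inequality for $\rho^{\otimes N}\otimes\nu^{\otimes K}$ gives $\log Z_N\ge-\frac\beta2N^2E[\rho,\nu]-O(N)$. Such pairs approach the minimum. Indeed, contract each component of the minimiser by a factor $1-\epsilon$ towards the midpoint of its interval. No distance shrinks by more than this factor, and the supports become disjoint. Then mollify, which does not increase the self-energies. This proves the formula for $J$.

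Each component of the minimiser is the equilibrium measure in the field created by the other. By scalar potential theory \cite[Ch.~I]{ST}, the potentials are continuous and \eqref{EL} holds, except possibly at the point $1$; Lemma~\ref{curve} below removes this exception.

More generally, call $(\rho,\nu)$ a \emph{formal solution} if its components are signed measures of unit mass and finite energy whose potentials $\phi_j$ vanish on the respective supports. Expanding the quadratic form gives, for every pair $(\rho',\nu')$ of unit masses and finite energy,
\begin{equation}\label{id}
E[\rho',\nu']-E[\rho,\nu]=\int\phi_1\de\rho'+\int\phi_2\de\nu'+\mathcal Q(\rho'-\rho,\nu'-\nu).
\end{equation}
Hence a formal solution is the minimiser exactly when $\rho,\nu\ge0$ and \eqref{EL} holds.

By \eqref{pos} and \eqref{id} the minimiser is continuous in $\theta$ in the energy norm. So $J$ is $C^1$ with the stated gradient, and the G\"artner--Ellis theorem \cite{DZ} gives the large deviation principle. Next let $f$ be the potential $V$ with parameters $\theta'$, centred so that $\int f\de\rho=0$. Use $((1-\epsilon f)\rho,\nu)$ as a trial pair at $\theta+\theta'$, with $\epsilon$ small and fixed. Since $\rho$ has no atoms, $\int f^2\de\rho\asymp|\theta'|^2$, and we get
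\begin{equation}\label{conc}
J(\theta+\theta')\le J(\theta)+\theta'\cdot\nabla J(\theta)-\kappa|\theta'|^2
\end{equation}
for small $\theta'$ and some $\kappa=\kappa(\theta)>0$. Thus $\nabla J$ is injective, hence open, and its image lies in $\mathcal D$. Finally, the values $(g,p)$ of bounded densities form a convex dense subset of $\overline{\mathcal D}$. So $\Psi$ is finite on the open set $\mathcal D$, and the supremum defining it is attained there. \qed

\section{Phase diagram}\label{sec:phase}

Let $W_\mu(x)=\int\de\mu(y)/(x-y)$ and
\begin{equation}\label{xi}
\xi_0=\frac3{x+c}-W_\rho-W_\nu,\qquad \xi_1=W_\rho-V',\qquad \xi_2=W_\nu .
\end{equation}
For unit mass $(U^\mu)'=1/(x+c)-W_\mu$, so $\phi_j'=\xi_0-\xi_j$. On an open interval in $\Sigma_j$ the function $\phi_j$ vanishes and $\xi_0+\xi_j$ has no jump. By Schwarz reflection, $\xi_0$ and $\xi_j$ therefore continue into each other across this interval.

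We use two facts to remove isolated singularities. The Cauchy transform of a measure of finite energy is locally square integrable in the plane. An isolated singularity of a square integrable holomorphic function, or differential, is removable.

\paragraph{The supports.}
In the variable $z$, the function $\phi_2$ is strictly convex on every interval free of charge, and strictly decreasing to the right of $\Sigma_2$. By \eqref{EL} this forces $\Sigma_2=[e,\infty]$. For $\Sigma_1$ we count zeros.

\begin{lemma}\label{count}
The set $\Sigma_1$ consists of $q\le2$ intervals. If $q=2$, then $0\in\Sigma_1$, conditions (R2) and (R3) hold, and (R1) holds at all edges of $\Sigma_1$ other than $1$. If $q=1$, then $\rho$ has exponent $1/2$ at $a$ whenever $a>0$, and every zero of the density inside $\Sigma_1$, or of $\phi_1$ in $(0,1)\setminus\Sigma_1$, is exactly double.
\end{lemma}

\begin{proof}
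Suppose first that $\Sigma_1$ consists of finitely many intervals, with edges $y_1<\dots<y_{2q}=b$. Put
\[
R(x)=(x+c)\prod_j(x-y_j)^{1/2}\sim x^{q+1},\qquad T=R\,(\xi_0-\xi_1).
\]
Then $T$ is holomorphic off $\Sigma_2$ and real on $(-\infty,e)$. On the last interval it is $-2\pi|R|$ times the density, so $T\le0$ there. The value $T(-c)$ has sign $(-1)^q$. Also $T$ vanishes at each edge of $\Sigma_1$ off the walls. Otherwise $W_\rho$ would diverge there, and $\phi_1$ would become negative on leaving the support.

The function
\[
T(x)-\int R(y)\,(x/y)^{q+1}\,\frac{\de\nu(y)}{y-x}
\]
has no jump on either support, is square integrable near $1$, and is $O(x^{q+2})$. It is therefore a polynomial of degree at most $q+2$. Differentiating,
\begin{equation}\label{deriv}
T^{(q+3)}(x)=(q+3)!\int\frac{R(y)\,\de\nu(y)}{(y-x)^{q+4}}>0\qquad(x<e).
\end{equation}
If $T$ had zeros $x_1,\dots,x_{q+3}$ in $(-c,e)$, counted with multiplicity, then by \eqref{deriv} and the interpolation remainder formula $T(-c)$ would have the sign of $\prod_i(-c-x_i)$. That sign is wrong. Hence
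\begin{equation}\label{zeros}
T\text{ has at most }q+2\text{ zeros in }(-c,e).
\end{equation}
Each gap accounts for three zeros: its two edges and a critical point of $\phi_1$. So $3(q-1)\le q+2$, that is, $q\le2$.

To remove the finiteness assumption, take $y\in(0,1)\setminus\Sigma_1$ with charge to its left. The restriction of $\rho$ to $[0,y]$ is an equilibrium measure in a field analytic near $[0,y]$, so its support is a finite union of intervals \cite{DKM}. The argument above applies to it, with $\nu$ replaced by $\nu+2\rho|_{(y,1]}$, and gives at most two intervals. Since $y$ is arbitrary, $\Sigma_1$ has finitely many components.

Let $q=2$. The signs of $T$ show that the number of zeros in $(-c,b)$ is odd. By \eqref{zeros} there are exactly three, all simple and all in the closed gap. In particular $T\ne0$ at the left edge, which must be the wall $0$. If $b<1$, then $b$ is a simple zero and the only one in $[b,e)$, so $\phi_1$ increases on $(b,1]$. This gives the claims for $q=2$.

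Let $q=1$, so that there are at most three zeros. If $a>0$, then $T>0$ just to the left of $a$. So $a$ has odd order and there is another zero in $(-c,a)$, which makes $a$ simple. An interior zero of the density has even order, hence order two. A zero of $\phi_1$ in $(0,1)\setminus\Sigma_1$ is a zero of $T$. It comes with two more, at the neighbouring edge and in between, so it is a simple zero of $T$.
\end{proof}

\paragraph{The spectral curve.}
Take any sets $\Sigma_1,\Sigma_2$ of these shapes, and three copies of the Riemann sphere. Glue sheet $0$ crosswise to sheet $1$ along $\Sigma_1$, and to sheet $2$ along $\Sigma_2$. The surface $\mathcal R$ has genus $q-1$. It carries a unique meromorphic differential $\omega$ with imaginary periods and the following poles:
\begin{itemize}
\item a simple pole of residue $3$ at $x=-c$ on sheet $0$;
\item a simple pole of residue $-2$ at the branch point $x=\infty$;
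\item a pole at $x=\infty$ on sheet $1$, where $\omega=(-V'+1/x+O(x^{-2}))\de x$.
\end{itemize}
Write $\omega=\xi\,\de x$ and $H=\re\int\omega$. Then $H$ is single valued, and by uniqueness it is invariant under complex conjugation.

\begin{lemma}\label{curve}
The branches of $\xi$ have the form \eqref{xi} for a formal solution carried by $\Sigma_1,\Sigma_2$, with $\phi_j=H_0-H_j$. For the supports of the minimiser, this formal solution is the minimiser. In that case $\omega$ vanishes above every edge off the walls, and also above $1$ if $b=e=1$.
\end{lemma}

\begin{proof}
The function $\xi_1+V'$ is holomorphic off $\Sigma_1$, is $\sim1/x$ at infinity, and is $O(\mathrm{dist}^{-2/3})$ at the edges. So it is the Cauchy transform of a signed density $\rho$ of unit mass. The same reasoning in the variable $z$, applied to $\omega-\de x/(x+c)$ on sheet $2$, gives $\xi_2=W_\nu$. Liouville's theorem gives $\xi_0+\xi_1+\xi_2=3/(x+c)-V'$. Invariance under conjugation gives $H_0=H_j$ on $\Sigma_j$. This proves the first claim.

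For the minimiser, the differentials $\xi_j\de x$ glue together on $\mathcal R$. By square integrability the result has exactly the listed poles. Its periods are imaginary, because the functions
\[
H_0=U^\rho+U^\nu+\log|x+c|,\qquad H_1=H_0-\phi_1,\qquad H_2=H_0-\phi_2
\]
glue to a single valued real part of a primitive. So it equals $\omega$.

If $\omega$ did not vanish above an edge off the walls, $\phi_j$ would be negative next to that edge, as in Lemma~\ref{count}. If $b=e=1$, use the chart $x=1+u^3$, where $u>0$ lies on sheet $1$ and $u<0$ on sheet $2$. Positivity of $\rho$ and $\nu$ shows that $\xi$ is bounded below as $u\downarrow0$ and negative as $u\uparrow0$. So $\xi$ has no double pole, which means that $\omega$ vanishes. If $\xi$ has a simple pole, its residue in $u$ is positive and both densities have exponent $-1/3$.
\end{proof}

\paragraph{Convex fields.}
In the coordinate $\zeta=1+c-z$, the field $Q=U^\rho$ acting on $\nu$ has $Q'>0$ and $Q''>0$. If $w=0$ and $s\ge0$, the same is true of the field $Q=V+U^\nu$ acting on $\rho$, with $\zeta=z$. In both cases convexity shows that the support is $[0,\zeta_0]$ and that the effective potential is positive beyond $\zeta_0$. By Lemma~\ref{curve}, $Q'=O(|\zeta_0-\zeta|^{-1/3})$. Tricomi's inversion formula \cite{Tricomi} then gives the density
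\begin{equation}\label{tricomi}
\frac{1}{2\pi\sqrt{\zeta(\zeta_0-\zeta)}}\left[\kappa+(\zeta_0-\zeta)\int_0^{\zeta_0}\frac{\zeta Q'(\zeta)-yQ'(y)}{\zeta-y}\,\frac{\de y}{\pi\sqrt{y(\zeta_0-y)}}\right].
\end{equation}
Letting $\zeta\to\zeta_0$ shows that $\kappa\ge0$, and the integral is strictly positive. So the density is positive inside the support and has exponent $-1/2$ at $\zeta=0$. Unless $b=e=1$, its exponent at $\zeta_0$ is $\pm1/2$.

In particular $\nu$ can degenerate only at the wall $1$. For $w=0$, $s\ge0$ the gas is attached, and only (R1) at the wall $1$ can fail. In that case unit mass in \eqref{tricomi} also gives $b=O(1/s)$.

\section{Joint large deviation functions}

\paragraph{Proof of Theorem \ref{t2}.}
The shapes of the supports were found above, and the split free phase is constructed in the Appendix. Let $q=1$. Choose the coordinate $v$ on the sphere $\mathcal R$ so that the three poles of $\omega$ lie, in the order listed, at $v=-1,0,\infty$. Conjugation is then $v\mapsto\bar v$. The function $x$ has a simple pole at $\infty$ and a double pole at $0$.

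Following the real circle of $\mathcal R$ from $v=-\infty$, we meet $x=a,-c,\infty,e,b$ in this order. Since $x'(v)$ has no $1/v$ term, its three zeros add up to zero. So they are $-m<-1$ and $k,t>0$, and
\[
x'(v)=D(v+m)(v-k)(v-t)/v^3,\qquad D>0 .
\]
With $x(-1)=-c$ this gives $x(v)$ in \eqref{xv}. The prescribed poles give $\omega=F\,\de v$. In the pinned case we choose the labels so that $x(k)=1$, and Lemma~\ref{curve} gives \eqref{alg}. On sheet $1$,
\[
W_\rho\,\de x=\omega+\de V=\Big(\frac3{v+1}-\frac2v-\sum_{n\ge1}nV_{-n}v^{-n-1}\Big)\de v .
\]
Integrating against $f$ over a large circle gives \eqref{mom}.

In the attached phases $x$ has a double zero at $-m$, so
\begin{equation}\label{att}
x(v)=\frac{D(v+m)^2}{v^2}\Big(v-\frac{kt}{2m}\Big),\qquad x(k)=\frac{D(2k+t)^3}{2km},\qquad c=\frac{D(m-1)^2(2m+kt)}{2m}.
\end{equation}
At $s=w=0$ the only zero of $F$ is $v=2$. The gas is therefore pinned, and
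\begin{equation}\label{origin}
t=2,\qquad k=2c,\qquad D=c(1+c)/(1+2c)^3 .
\end{equation}

It remains to compute $\Psi=\mathcal Q(\rho,\nu)-E^\star(0,0)$. Let $(\rho_0,\nu_0)$ be the formal solution with the same supports and $V=0$. Its potentials are constant on the supports. Using this, then \eqref{EL}, then \eqref{mom},
\[
\mathcal Q(\rho,\nu)-\mathcal Q(\rho_0,\nu_0)=\mathcal Q(\rho-\rho_0,\nu-\nu_0)=-\frac12\int V\,\de(\rho-\rho_0)=\frac12\,\mathcal C(V,V).
\]
For $(\rho_0,\nu_0)$ we have $\mathcal Q=(l_1+l_2)/2$ and $H=3\log|v+1|-2\log|v|$. Let $v_1,v_2$ be the points above $-c$ on sheets $1,2$. Letting $x\to-c$ in $\phi_j=H_0-H_j$ gives
\[
l_j=3\log\frac{|x'(-1)|}{c(1+c)}+H(v_j).
\]
From $v^2(x+c)=D(v+1)(v-v_1)(v-v_2)$ we read off $|v_1v_2|=B$ and
\[
|(1+v_1)(1+v_2)|=|x'(-1)|/D=(k+1)(t+1)(m-1).
\]
Hence
\[
\mathcal Q(\rho_0,\nu_0)=3\log\frac{D}{c(1+c)}+\frac92\log\big[(k+1)(t+1)(m-1)\big]-\log B .
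\]
At the values \eqref{origin} this is $E^\star(0,0)=\frac92\log3-\log(4c(1+c))$, and \eqref{psi} follows. \qed

\paragraph{Proof of Theorem \ref{t3}.}
We continue the solution as a formal solution and use \eqref{id} to measure how far it is from the true minimum.

\emph{Step 1: moving the edges.} Above an edge $y$ off the walls use the chart $x=y\pm u^2$, with the sign chosen so that conjugation is $u\mapsto\bar u$. If $b=e=1$, deform the chart above $1$ to
\begin{equation}\label{tau}
x=1+u^3-\tfrac32\tau u^2 .
\end{equation}
Its branch values are $1$ and $1-\tau^3/2$. So $\tau>0$ describes $b<1=e$, and $\tau<0$ describes $b=1<e$. The surfaces form an analytic family in the parameters $y,\tau$. The period conditions are an invertible real linear system, so $\omega$ is real analytic in these parameters and in $\theta$. Write $\omega=f(u)\de u$ in each chart, and impose one real equation per parameter: $f(0)=0$ for each $y$, and $f(\tau)=0$ for $\tau$.

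Let $\partial$ be the derivative in one parameter, at a point where its equation holds. In the chart of that parameter
\[
\partial H|_x=\partial H|_u-\re\big(\xi\,\partial x|_u\big),
\]
and the equation makes $\xi\,\partial x|_u$ holomorphic. The other charts and the singular parts of $H$ do not depend on the parameter. So $\partial H|_x$ is harmonic on all of $\mathcal R$, hence constant. Thus $\partial\omega=0$ at fixed $x$, while $\partial\omega|_u=\de(\xi\,\partial x|_u)$ in the moving chart.

The Jacobian of the equations is therefore diagonal. Its entry for $y$ is $\de\xi/\de u$ at $u=0$, which is nonzero exactly when the exponent is $1/2$. Its entry for $\tau$, at $\tau=0$, is $f'(0)-\frac12f'(0)$, which is nonzero when the exponent is $-1/3$.

Near a regular or simple critical point, the implicit function theorem now gives an analytic family of formal solutions $(\tilde\rho,\tilde\nu)$ with potentials $\tilde\phi_j$. Put $\tilde J=E[\tilde\rho,\tilde\nu]-E^\star(0,0)$. This function is analytic, because $2E=l_1+l_2+\int V\de\tilde\rho$ and each term is read off from $H$ above $-c$ or $\infty$.

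\emph{Step 2: signs.} The strict inequalities in (R1)--(R3), and those for $\nu$ found from \eqref{tricomi}, persist along the family. Away from the edges this is continuity. Near an ordinary edge, $\xi_0-\xi_j$ is $u$ or $1/u$ times a nonvanishing analytic function. The same holds at $x=\infty$ in the variable $z$.

In the chart \eqref{tau}, $u\xi$ is analytic and positive at $u=0$. So $1/\xi$ is univalent on a fixed disc, vanishes at $0$, and increases along the real axis. Hence $\im\xi$ and $\im u$ have opposite signs, and both densities are positive near $1$. For $\tau>0$ and $b<x<1$ the preimages of $x$ satisfy $0<u_0<u_1$, so $\tilde\phi_1'>0$. For $\tau<0$ and $1<x<e$ they satisfy $u_2<u_0<0$, so $\tilde\phi_2'<0$. In both cases the potential is positive in the new gap.

Near a regular point the formal solution is therefore the minimiser, and it is regular. So the regular set is open and $J=\tilde J$ is analytic on it.

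\emph{Step 3: the function $\delta$.} In type (i), let $-\delta$ be the coefficient of $\mathrm{dist}^{-1/2}$ in the formal density at the wall. In type (ii), let $-\delta$ be the local minimum of the density of $\tilde\rho$. In type (iii), let $-\delta$ be the local minimum of $\tilde\phi_1$, or its value at the wall. These minima are nondegenerate by Lemma~\ref{count}, so $\delta$ is analytic. In type (iii) at the wall $1$ we have $e>1$, since a divergence of $\nu$ at $1$ would make $\phi_1$ increase just to the left of $1$.

By Step 1 we may compute $\nabla\delta$ with the edges held fixed. If $q=1$, then $\partial_s\omega=-D\,\de v$, and $\partial_s\omega,\partial_w\omega$ span $\de v$ and $v\,\de v$.
\begin{itemize}
\item In type (i), $\partial_s\delta\ne0$ because $\de v$ has no zeros.
\item In type (ii), $v$ is not real at the zero, so $\de v/\de x$ and $v\,\de v/\de x$ are not both real. Hence $\nabla\delta\ne0$.
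\item In type (iii), $\partial_s\delta$ is $D$ times the difference of two distinct real preimages of the zero.
\end{itemize}
If $q=2$, only type (i) at the wall $1$ occurs. The differential $\partial_s\omega$ has one double pole on a torus, hence two zeros. It is real on the closed curve above the gap, and its period there is imaginary, hence zero. So both zeros lie on that curve, and $\partial_s\delta\neq0$ again.

\emph{Step 4: the estimates.} For $\delta\le0$ the formal solution satisfies all sign conditions, so $J=\tilde J$. Let $\delta>0$ be small. By \eqref{id}, $J-\tilde J$ is the minimum over probability measures of
\begin{equation}\label{excess}
\int\tilde\phi_1\de\rho+\int\tilde\phi_2\de\nu+\mathcal Q(\rho-\tilde\rho,\nu-\tilde\nu).
\end{equation}
For a neutral $\sigma$ and a compactly supported Lipschitz function $\psi$ on the plane, Green's formula and the Cauchy--Schwarz inequality give
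\begin{equation}\label{green}
\Big(\int\psi\,\de\sigma\Big)^2\le\frac{1}{2\pi}\,I(\sigma,\sigma)\int_{\mathbb C}|\nabla\psi|^2 .
\end{equation}

In types (i) and (ii) we still have $\tilde\phi_j\ge0$, but one density has a negative part. Let $d$ be the distance from the wall, or from the minimum. The density is $(hd-\delta)/\sqrt d$ in type (i) and $hd^2-\delta$ in type (ii), with a function $h\asymp1$. Put $\ell=\delta$ and $\ell=\sqrt\delta$ respectively. The negative part has length $\asymp\ell$ and mass $\asymp\delta^{3/2}$.

Take for $\psi$ a cone of height one on the disc whose diameter is the negative interval. Its Dirichlet integral is a constant, so \eqref{pos} and \eqref{green} bound \eqref{excess} below by a multiple of $\delta^3$. For the upper bound, delete the negative part and subtract the same mass uniformly from $L\ell\le d\le2L\ell$. For a large constant $L$ the result is a probability measure, and the integrals in \eqref{excess} vanish. The correction is neutral. It is $\delta^{3/2}$ times a dilate of a density that is $O(d^{-1/2})$ on a bounded interval. The energy of neutral measures is invariant under M\"obius maps, so the cost is $O(\delta^3)$.

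In type (iii) both densities are positive and $\tilde\phi_2\ge0$. We have $\tilde\phi_1\ge-\delta$, and $\tilde\phi_1$ is negative only within $O(\sqrt\delta)$ of its minimum point $x_*$. Put $\Lambda=\log(1/\delta)$ and let $M$ be the mass that $\rho$ gives to this negative set. Use
\[
\psi=\min\{\Lambda,\log_+(r_0/|x-x_*|)\},
\]
with $r_0$ fixed and so small that $\psi$ vanishes on the support of $\tilde\rho$. Its Dirichlet integral is $2\pi\Lambda$, and $\psi\ge\Lambda/3$ on the negative set. So \eqref{excess} is at least $-M\delta+M^2\Lambda/18\ge-9\delta^2/(2\Lambda)$. Conversely, $\tilde\phi_1\le-\delta/2$ on a subinterval of $[0,1]$ of length $\asymp\delta$. Moving a fraction $M$ of $\tilde\rho$ uniformly onto it gives at most $-M\delta/2+O(M^2\Lambda)$. Taking $M$ a small multiple of $\delta/\Lambda$ completes \eqref{orders}.

\emph{Step 5: the rate function.} By \eqref{conc} the Hessian of $\tilde J$ is negative definite; at a simple critical point we apply \eqref{conc} on the side $\delta\le0$. So $\tilde J$ has an analytic local Legendre transform $\tilde\Psi$, attained at a point $\tilde\theta(g,p)$. Locally
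\[
\Psi-\tilde\Psi=\max_\theta\big[(J-\tilde J)(\theta)-\Phi(\theta)\big],\qquad \Phi(\theta)\asymp|\theta-\tilde\theta|^2 .
\]
This vanishes at regular points and for $\delta(\tilde\theta)\le0$. For $\delta(\tilde\theta)>0$, the bound $J-\tilde J=o(\delta^2)$ puts the maximiser within $o(\delta(\tilde\theta))$ of $\tilde\theta$. So \eqref{orders} holds for $\Psi$, with $\delta(\tilde\theta)$ in place of $\delta$.

\emph{Step 6: measure zero.} Fix $q$ and the set of edges lying on walls, and do not use the parameter $\tau$. Consider the equations of Step 1 in the unknowns $(y,\theta)$, near a minimiser. By Lemma~\ref{count} and \eqref{tricomi}, only the Jacobian entry of $b$ can vanish, and only if $q=1$. The $s$-derivative of that equation is nonzero. So the solutions form an analytic surface, whose projection to $\theta$ is singular exactly where this entry vanishes. By Sard's theorem these $\theta$ form a null set.

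Elsewhere $\theta$ is a local coordinate on the surface. Any other violation of (R1)--(R3), near a given place, imposes an equation $\delta(\theta)=0$ as in Step 3, with $\nabla\delta\ne0$. For $b=e=1$ take $\delta$ to be $\omega/\de u$ above $1$; the argument for type (i) applies to it. Countably many analytic arcs therefore cover the remaining critical points. \qed

\medskip
Step 1 and \eqref{mom} show that, at regular points with $q=1$,
\begin{equation}\label{hess}
\partial_s^2J=-\mathcal C(x,x)=-D^2A .
\end{equation}
As a check, \eqref{origin} gives $g=\Gamma/(1+\Gamma)$ and $D^2A=4\Gamma^2(1-\Gamma+\Gamma^2)/(1+\Gamma)^6$. These agree with the mean and variance of the conductance in \cite{BB}.

\paragraph{Ideal leads.}
For $\Gamma=1$ delete $\nu$, sheet $2$ and the factor $x+c$, and put $\xi_0=-W_\rho$. The two simple poles of $\omega$ become one of residue $1$ at infinity on sheet $0$. Now $T$ is a polynomial of degree at most $q+1$, which replaces \eqref{zeros}. For $q=2$ all its zeros lie in the closed gap, so $b=1$ and there is no split free phase. The proofs of Theorems \ref{t1} and \ref{t3} are otherwise unchanged.

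The line $\gamma_{14}$ of \cite{CFV} consists of the solutions on $[0,b]$, $b<1$, with $\phi_1(1)=0$. For them $\phi_1'$ is a positive multiple of $(x_0-x)\sqrt{(x-b)/x}$, where $b<x_0<1$ by Rolle's theorem. So they are simple critical points of type (iii). The line $\gamma_{45}$ is the mirror image.

\paragraph{Proof of Theorem \ref{t4}.}
Let $w=0$ and $s\ge0$, so that \eqref{att} applies. The equation $F(t)=0$ reads $sD=(t-2)/(t(t+1))$. Hence $t\ge2$, and
\begin{equation}\label{xi0}
\xi=\frac{F}{x'}=\frac{v^2\,[6-(t-2)(v-2)]}{Dt(t+1)(v+1)(v+m)(v-k)} .
\end{equation}
Only (R1) at the wall $1$ can fail. So a point is critical exactly when it is pinned and $\xi$ has no pole at $k$, that is,
\begin{equation}\label{hyp}
(k-2)(t-2)=6 .
\end{equation}
On \eqref{hyp}, formulas \eqref{att} give $c=c_*(k)\,x(k)$ and $s=s_*(k)/x(k)$. With $x(k)=1$, every critical point has the stated form.

Conversely, take $k,t>2$ satisfying \eqref{hyp}, any $D$ for which $b\le1\le e$, and the resulting $c$ and $s$. We check that this formal solution is the minimiser. A nonreal $v$ with $x(v)$ real satisfies
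\begin{equation}\label{cut}
|v|^2=A-2B\re(1/v).
\end{equation}
If $\re(1/v)<-1/m$, then $|v|<m$, while \eqref{cut} gives $|v|^2>A+2B/m=m^2$. So $\re(1/v)\ge-1/m$. By \eqref{xi0} and \eqref{hyp}, $-s/\xi=(1+1/v)(1+m/v)$. The imaginary part of this is
\[
\im(1/v)\,\big[1+m+2m\re(1/v)\big]\ne0 .
\]
So neither density vanishes inside its support, and both are positive because they have unit mass. Off its support each $\phi_j$ is convex in $z$, and it vanishes together with its derivative at the edge. Hence \eqref{EL} holds.

The pinned minimiser determines $k$, so distinct roots of $c_*(k)=c$ give distinct critical points. Differentiation gives
\[
\frac{c_*'(k)}{c_*(k)}=\frac{(k^2-4k-2)(2k^4+2k^3+3k^2-k-4)}{k(k^2-k+4)(2k^2+k+2)(k^2-k+1)} .
\]
Put $k_0=2+\sqrt6$. On $(2,k_0)$ the function $c_*$ decreases from $8$ to $c_1=5(3+2\sqrt6)/9$, and on $(k_0,\infty)$ it increases to infinity. The values $c=c_1$ and $c=8$ correspond to $\Gamma_1$ and $8/9$. This gives the number of critical points, and with Theorem~\ref{t3} it gives (a).

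For $k>k_0$ we have $k>t$ and $b=1<e$. For $k<k_0$ we have $b<1=e$, so it is the auxiliary species that meets the wall. In both cases the point is simple of type (i) by \eqref{tricomi}, and $\partial_s\delta\neq0$ by Step 3. This proves (c). Part (b) is proved in the Appendix. \qed

\medskip
For $\Gamma>1/2$, formula \eqref{origin} gives $k>t$, so $b=1$ at $s=0$. Since $b=O(1/s)$, the spectrum leaves the wall as $s$ grows. For $\Gamma<\Gamma_1$ it does so through the regular configuration $b=e=1$, where the auxiliary charges take its place at the wall.

\section{Conclusions}

With a uniform barrier in one lead, the transmission eigenvalues form one species of a two-species Coulomb gas. This gives the joint large deviations of conductance and shot noise for every transparency, the possible phases, a closed form of the rate function when the spectrum is an interval, and the singularity at every simple critical point. The third order transition at low conductance survives only for nearly ideal contacts, $\Gamma>\Gamma_1$. We have not determined which phases occur for a given $\Gamma$, nor the singularities at non-simple critical points other than the one in Theorem~\ref{t4}(b). Unequal leads and barriers in both leads are not treated here.

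\section*{Appendix}

\paragraph{The transition at $\Gamma_1$.}
Let $c=c_1$, $w=0$ and $s\ge0$. A free solution would satisfy \eqref{hyp}, and so would have $c=e\,c_*(\min\{k,t\})>c_1$. Hence all solutions are pinned. Write $k=m(1+\epsilon)/2$ and $t=m(1-\epsilon)/2$. Then \eqref{att} gives
\[
Dm=\frac{8(1+\epsilon)}{(3+\epsilon)^3},\quad
c_1=\frac{Dm}{8}\,\frac{(m-1)^2}{m}\big(8+m(1-\epsilon^2)\big),\quad
x(t)=\frac{(1+\epsilon)(3-\epsilon)^3}{(1-\epsilon)(3+\epsilon)^3}.
\]
As $s\to s_1$ the minimiser converges weakly to one with $b=e=1$, so $x(t)\to1$. The last expression is strictly increasing in $\epsilon$, so $\epsilon\to0$. The middle equation determines $m>1$ as an analytic function of $\epsilon$. With $h(t)=(t-2)/(t(t+1))$, expansion up to $O(\epsilon^4)$ gives
\begin{gather*}
\log\frac{27Dm}{8}=-\frac{\epsilon^2}3+\frac{8\epsilon^3}{27},\qquad
\log\frac m{2k_0}=\frac{\sqrt6-1}{3}\,\epsilon^2+\frac{20-10\sqrt6}{27}\,\epsilon^3,\\
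\log\frac{h(t)}{h(k_0)}=-\frac{\sqrt6}3\,\epsilon^2+\frac{6-5\sqrt6}{9}\,\epsilon^3 .
\end{gather*}
Since $s=mh(t)/(Dm)$, and by \eqref{hess},
\[
\log\frac s{s_1}=\frac{30-25\sqrt6}{27}\,\epsilon^3+O(\epsilon^4),\qquad
\partial_s^2J=-\frac{(Dm)^2(3+\epsilon^2)}4=-\frac{16}{243}\Big(1-\frac{\epsilon^2}3+O(\epsilon^3)\Big).
\]
This proves Theorem~\ref{t4}(b).

\paragraph{The split free phase.}
For $5\le k\le6$ take $t=k-1$. Define $x(v)$ and $c$ by \eqref{att}, and choose $(s,w)$ so that $F(k)=F(t)=0$. Then $\xi$ is a positive multiple of
\[
\frac{v^2\,[(k-5)v-2k-2]}{(v+1)(v+2k-1)} .
\]
It has a pole at $v=-m$. Its derivative at $v=k$ has the sign of
\[
k(k-5)-(2+7k-k^2)\Big(2-\frac k{k+1}-\frac k{3k-1}\Big)\le6-8\cdot\frac{11}{14}<0 .
\]
So $\phi_1$ increases just to the right of $b$, uniformly in $k$. Choose $D$ so that $b=1-\eta$, with $\eta>0$ so small that $e>1$ and $\phi_1>0$ on $(b,1]$ for all these $k$.

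At $k=5$ equation \eqref{hyp} holds, and this formal solution is a regular minimiser. At $k=6$ the point $v=(29+i\sqrt{609})/5$ satisfies \eqref{cut}. It lies above $\Sigma_1$, because the third preimage of $x(v)$ is $B/|v|^2=165/58<t$. There $\im\xi/\im v$ is a positive multiple of
\[
1+\frac{3}{2|v+1|^2}-\frac{605}{2|v+11|^2},
\]
which is positive since $|v+11|^2=306.6$. So the density $-\im\xi/\pi$ is negative at this point.

Take the first $k\in(5,6)$ at which a strict inequality fails. By continuity the formal solution is still a minimiser. Conditions (R1) and (R3) hold, so it is a simple critical point of type (ii), with $b<1<e$.

Keep this value of $\Gamma$ and move $\theta$ slightly into $\delta>0$. The minimiser varies continuously in the energy norm, and so do the constants $l_j$. By the principle of descent \cite{ST}, its supports stay near the zero sets of the original $\phi_j$. So the gas is still free. If $\Sigma_1$ were an interval, its edges would be close to the original ones, and the left edge would be $0$ because $\omega$ does not vanish there. By uniqueness in Step 1 the minimiser would be $(\tilde\rho,\tilde\nu)$, which is not positive. Hence the gas is split and free.

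\begin{thebibliography}{99}
\bibitem{Been} C.~W.~J. Beenakker, Rev. Mod. Phys. \textbf{69} (1997) 731.
\bibitem{VMB} P. Vivo, S.~N. Majumdar and O. Bohigas, Phys. Rev. Lett. \textbf{101} (2008) 216809; Phys. Rev. B \textbf{81} (2010) 104202.
\bibitem{CFV} F.~D. Cunden, P. Facchi and P. Vivo, \emph{Joint statistics of quantum transport in chaotic cavities}, arXiv:1502.06640.
\bibitem{Brouwer} P.~W. Brouwer, Phys. Rev. B \textbf{51} (1995) 16878.
\bibitem{BB} P.~W. Brouwer and C.~W.~J. Beenakker, J. Math. Phys. \textbf{37} (1996) 4904.
\bibitem{VK} P. Vidal and E. Kanzieper, \emph{Statistics of reflection eigenvalues in chaotic cavities with non-ideal leads}, arXiv:1111.5557.
\bibitem{JVK} A. Jarosz, P. Vidal and E. Kanzieper, \emph{Random matrix theory of quantum transport in chaotic cavities with non-ideal leads}, arXiv:1412.7970.
\bibitem{RMNV} S. Rodr\'iguez-P\'erez, R. Marino, M. Novaes and P. Vivo, \emph{Statistics of quantum transport in weakly non-ideal chaotic cavities}, arXiv:1308.2879.
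\bibitem{BN} P.~H.~S. Bento and M. Novaes, \emph{Semiclassical treatment of quantum chaotic transport with a tunnel barrier}, arXiv:2008.07419; see also arXiv:2203.16667.
\bibitem{Kaneko} J. Kaneko, SIAM J. Math. Anal. \textbf{24} (1993) 1086.
\bibitem{FK} Y.~V. Fyodorov and B.~A. Khoruzhenko, Commun. Math. Phys. \textbf{273} (2007) 561.
\bibitem{Kal} V.~A. Kaliaguine, Mat. Sb. \textbf{110} (1979) 609.
\bibitem{DK} K. Deschout and A.~B.~J. Kuijlaars, \emph{Double scaling limit for modified Jacobi--Angelesco polynomials}, arXiv:1102.1349; \emph{Critical behavior in Angelesco ensembles}, arXiv:1203.2749.
\bibitem{BLW} T. Bloom, N. Levenberg and F. Wielonsky, \emph{Vector energy and large deviation}, arXiv:1301.1095.
\bibitem{KM} A.~B.~J. Kuijlaars and K.~T.-R. McLaughlin, Commun. Pure Appl. Math. \textbf{53} (2000) 736.
\bibitem{Krich} I.~M. Krichever, Commun. Pure Appl. Math. \textbf{47} (1994) 437.
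\bibitem{Eynard} B. Eynard, J. Stat. Mech. (2006) P07005.
\bibitem{MOR} A. Mart\'inez-Finkelshtein, R. Orive and E.~A. Rakhmanov, \emph{Phase transitions and equilibrium measures in random matrix models}, arXiv:1302.3647.
\bibitem{CFLV} F.~D. Cunden, P. Facchi, M. Ligab\`o and P. Vivo, \emph{Third-order phase transition: random matrices and screened Coulomb gas with hard walls}, arXiv:1810.12593.
\bibitem{FaKo} J. Faraut and A. Kor\'anyi, J. Funct. Anal. \textbf{88} (1990) 64.
\bibitem{Yan} Z. Yan, Canad. J. Math. \textbf{44} (1992) 1317.
\bibitem{ST} E.~B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.
\bibitem{BAG} G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields \textbf{108} (1997) 517.
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, Springer, 1998.
\bibitem{DKM} P. Deift, T. Kriecherbauer and K.~T.-R. McLaughlin, J. Approx. Theory \textbf{95} (1998) 388.
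\bibitem{Tricomi} F.~G. Tricomi, \emph{Integral Equations}, Interscience, 1957.
\end{thebibliography}

\end{document}
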